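# Point Process Learning can outperform every Takacs-Fiksel estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jansson and Cronie (2024) obtained Takacs-Fiksel estimation as a limit of Point Process Learning (PPL), and left open whether PPL can be proved to have smaller mean square error. Since Takacs-Fiksel estimation has a free test function, this is tied to an older question: does the best test function recover the Fisher information? We show that it need not, and that PPL can recover what it misses. For every $\varepsilon>0$ we construct a stationary, repulsive, finite-range pairwise interaction model in the plane, with angular marks, in which every Takacs-Fiksel estimating function has efficiency at most $\varepsilon$, while PPL with fixed hyperparameters has efficiency at least $1-\varepsilon$. This holds on a whole interval of parameter values and in every stationary phase. The cause is Kosterlitz–Thouless stiffness, which places almost all the Fisher information of a window in its boundary layer. We also show that, for general finite Gibbs models, an average of PPL prediction errors over the retention probability equals the likelihood score.

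## 1 Introduction

The likelihood of a Gibbs point process contains an intractable normalising constant. Takacs-Fiksel estimation, which includes pseudolikelihood estimation, avoids it by balancing the two sides of the Georgii-Nguyen-Zessin (GNZ) formula for a chosen test function. Coeurjolly et al. (2012) proved consistency and asymptotic normality for stationary marked processes, even under phase transition. Coeurjolly et al. (2016) posed the problem of finding the optimal test function and solved an approximation to the optimality equation.

Point Process Learning (Cronie et al., 2024) instead thins the data and predicts one part from the other. Jansson and Cronie (2024) showed that it reduces to Takacs-Fiksel estimation in the leave-one-out limit. Their simulations favour PPL, but they obtained no theoretical comparison. The simulations also use a single test function, so a better one might have closed the gap.

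In Theorem 1 we give a model in which no test function closes the gap, and the gap is as large a factor as we please. Particular likelihood-free estimators are known to be inefficient in some models; see Koehler et al. (2023) for independent samples. Our bound covers all test functions at once, of any range and with any dependence on the window. It also covers the likelihood conditional on the boundary. To our knowledge, no such obstruction has been shown before for Gibbs point processes. Theorem 2 shows that PPL with exact weights has no obstruction of this kind.

The one deep result we import is that of Fröhlich and Spencer (1981) on the Kosterlitz–Thouless phase of a lattice model. We carry it to every stationary phase of a continuum model, with an arbitrarily small loss in the constant.

Section 2 recalls the two methods. Section 3 contains the model and the main result, and Section 4 treats exact PPL-weights. Section 5 is a discussion, and the proofs are in Appendix A.

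## 2 Preliminaries

Let $\mathcal S=\mathbb R^2\times\mathbb T$, where $\mathbb T=\mathbb R/2\pi\mathbb Z$ carries the uniform probability measure. A point $x=(u_x,\phi_x)$ has a location and a mark. We write $X_W$ for the points of $X$ located in $W\subseteq\mathbb R^2$, and $W_n$ for the closed disc of radius $n$ about the origin.

A Gibbs process with conditional intensity $\lambda_{\theta_0}$ is a point process satisfying the GNZ formula
$$
\mathbb E\sum_{x\in X}h(x;X\setminus\{x\})=\mathbb E\int_{\mathcal S}h(x;X)\lambda_{\theta_0}(x|X)\,dx .
$$
Equivalently, for bounded $W$, the law of $X_W$ given $X_{W^c}$ has the usual Gibbs density (Dereudre, 2019). Both methods use the prediction errors
$$
\mathcal I^{h_\theta}_{\xi_\theta}(W;\mathbf z,\mathbf y)=\sum_{x\in\mathbf z_W}h_\theta(x;\mathbf y\setminus\{x\})-\int_{W\times\mathbb T}h_\theta(x;\mathbf y)\xi_\theta(x;\mathbf y)\,dx. \tag{2.1}
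$$

### 2.1 Takacs-Fiksel estimation

For real $\theta$, a Takacs-Fiksel estimator solves $\mathcal I^{h_\theta}_{\lambda_\theta}(W_n;X,X)=0$. Write $\mathcal I_n(h)$ for the left-hand side at $\theta_0$. Its sensitivity is
$$
s_n(h)=\mathbb E\int_{W_n\times\mathbb T}h_{\theta_0}(x;X)\,\partial_\theta\lambda_{\theta_0}(x|X)\,dx .
$$
Its Godambe information $s_n(h)^2/\mathbb E\,\mathcal I_n(h)^2$ is the reciprocal of the usual asymptotic variance (Coeurjolly et al., 2012, 2016). We set
$$
I_n^{\rm TF}=\sup_h\frac{s_n(h)^2}{\mathbb E\,\mathcal I_n(h)^2},
$$
where the supremum is over all measurable $h$ with $\mathbb E\int_{W_n\times\mathbb T}|h|\lambda_{\theta_0}\,dx<\infty$ and $0<\mathbb E\,\mathcal I_n(h)^2<\infty$.

This includes border-corrected estimation, where $h$ vanishes near the edge of the window. It even lets $h$ use unobserved points outside the window. Vector-valued test functions add nothing, since their information is that of their best linear combination.

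### 2.2 Point Process Learning

Monte-Carlo cross-validation puts each point of $X_{W_n}$ in a validation set with probability $p$, and otherwise in a training set, independently. Repeating this gives pairs $(X_i^T,X_i^V)$, $i=1,\dots,k$. We consider any measurable minimiser $\widehat\theta_n^{\rm PPL}$ of
$$
\mathcal L_3(\theta)=\Big(\frac1k\sum_{i=1}^k\mathcal I^{h_\theta}_{\xi_\theta}(W_n;X_i^V,X_i^T)\Big)^2,\qquad \xi_\theta=\widehat V_\theta\lambda_\theta .
$$
Here $\widehat V_\theta$ estimates the PPL-weight. Jansson and Cronie (2024) study three choices, namely $p$, $p/(1-p)$ and a spatial average, and recommend the first. Theorem 1 holds for all three.

## 3 PPL beyond Takacs-Fiksel estimation

### 3.1 A hard-core process with a phase gradient

Write $x\sim y$ if $x\ne y$ and $|u_x-u_y|\le1$. With $e_1=(1,0)$, put
$$
\ell_{xy}=(u_x-u_y)\cdot e_1,\qquad \Delta_{xy}(\theta)=\phi_x-\phi_y-\theta\ell_{xy}.
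$$
The wrapped normal, or Villain, density is
$$
g_\beta(t)=\sum_{m\in\mathbb Z}e^{-m^2/(2\beta)}e^{imt}=\sqrt{2\pi\beta}\sum_{j\in\mathbb Z}e^{-\beta(t+2\pi j)^2/2},
$$
and we write $\psi=-g_\beta'/g_\beta$. For known $\beta,z>0$ and $\delta\in(0,1)$, our model is
$$
\lambda_\theta(x|\mathbf y)=z\prod_{y\in\mathbf y:\,y\sim x}\mathbf 1\{|u_x-u_y|>\delta\}\frac{g_\beta(\Delta_{xy}(\theta))}{g_\beta(0)},\qquad\theta\in\Theta=[-\tfrac12,\tfrac12]. \tag{3.1}
$$
The marks thus tend to follow a wave with unknown wave number $\theta$. The model is repulsive, locally stable and of range one, so stationary Gibbs processes exist. We do not assume uniqueness or mixing.

For PPL we use the pseudolikelihood test function, restricted to points with exactly one training neighbour:
$$
h_\theta(x;\mathbf y)=\begin{cases}\ell_{xy}\,\psi(\Delta_{xy}(\theta))&\text{if $y$ is the only point of $\mathbf y$ with $y\sim x$,}\\ 0&\text{if $x$ has no or several neighbours in $\mathbf y$.}\end{cases} \tag{3.2}
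$$
Coeurjolly et al. (2012) use similar indicators for the Strauss process.

### 3.2 Efficiency of the two methods

Let $X$ have conditional intensity $\lambda_{\theta_0}$. Adding $(\theta-\theta_0)\,u_x\cdot e_1$ to each mark gives a Gibbs process $X^\theta$ with conditional intensity $\lambda_\theta$. Let $I_n$ be the Fisher information of $X^\theta_{W_n}$ at $\theta_0$. The expected information of the likelihood conditional on the exterior is
$$
I_n^{\rm c}=\mathbb E\operatorname{Var}(S_n^*\mid X_{W_n^c}),\qquad S_n^*=\sum\ell_{xy}\psi(\Delta_{xy}(\theta_0)),
$$
where the sum is over unordered pairs $x\sim y$ with at least one point in $W_n$. The following theorem is proved in Appendix A.1.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there are model constants $\beta,\delta,z$, hyperparameters $p\in(0,1)$ and $k\ge1$, and a number $J>0$ with the following property. Let $|\theta_0|<1/2$ and let $X$ be any stationary Gibbs process with conditional intensity (3.1) at $\theta_0$. Then, for all large $n$:*

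*(i) $(1-\varepsilon)Jn^2\le I_n\le(1+\varepsilon)Jn^2$.*

*(ii) $I_n^{\rm TF}\le I_n^{\rm c}\le\varepsilon Jn^2$.*

*(iii) PPL with the test function (3.2) satisfies*
$$
\mathbb E(\widehat\theta_n^{\rm PPL}-\theta_0)^2\le\frac{1+\varepsilon}{Jn^2}.
$$

The hyperparameters depend on neither $n$ nor $\theta_0$. Since (ii) bounds $I_n^{\rm c}$, it applies to any regular estimating function that is unbiased under every boundary condition, such as a block pseudolikelihood score.

The next three corollaries use the constants of Theorem 1 and are proved in Appendix A.2. The first turns (ii) into a bound on mean square error.

**Corollary 1.** *Let $X$ be ergodic. Let $h_\theta$ be translation invariant, of finite range $R\ge1$, and bounded together with its first two $\theta$-derivatives, with non-zero sensitivity. If $\widehat\theta_n^{\rm TF}\in\Theta$ solves $\mathcal I^{h_\theta}_{\lambda_\theta}(W_{n-R};X,X)=0$ with probability tending to one, then*
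$$
\liminf_{n\to\infty}\frac{\mathbb E(\widehat\theta_n^{\rm TF}-\theta_0)^2}{\mathbb E(\widehat\theta_n^{\rm PPL}-\theta_0)^2}\ge\frac1{\varepsilon(1+\varepsilon)}.
$$

The second locates the missing information. It is carried by $O(n)$ of the points, although the window contains of order $n^2$.

**Corollary 2.** *For large $n$, the Fisher information of the pattern in the annulus $W_n\setminus W_{n-1}$ is at least $(1-2\varepsilon)Jn^2$.*

Jansson and Cronie (2024) work with a process that lives on the window itself. The separation persists there for local test functions.

**Corollary 3.** *For the finite Gibbs process on $W_n\times\mathbb T$ with conditional intensity (3.1), parts (i) and (iii) hold with $J/2$ in place of $J$. If $h$ is bounded, translation invariant and of finite range, and $\liminf|s_n(h)|/n^2>0$, then its Godambe information is at most $(\varepsilon J+o(1))n^2$.*

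### 3.3 Stiffness

The idea behind Theorem 1 is as follows. For large $\beta$ the marks behave like a massless Gaussian field, and the score is nearly the integral of its gradient over the window. Such an integral is a boundary term. A Takacs-Fiksel estimating function is orthogonal to every function of the exterior, so it is nearly orthogonal to the score. The two lemmas below, proved in Appendix A.4, make this rigorous.

A *form* on a finite graph $G$ is a real function on oriented edges with $\omega_{xy}=-\omega_{yx}$. Sums and products over edges count each edge once, and $\|\omega\|^2=\sum_e\omega_e^2$. Define
$$
Z_G(\omega)=\int\prod_{xy}g_\beta(\phi_x-\phi_y-\omega_{xy})\,d\phi,\qquad\chi_G(\omega)=\frac{Z_G(\omega)}{Z_G(0)},\qquad\Upsilon_G(\omega)=-\frac{d^2}{dt^2}\chi_G(t\omega)\Big|_{t=0}.
$$
The function $\chi_G$ is even. The quantity $\Upsilon_G$ is the stiffness, or helicity modulus (Fisher et al., 1973). We write $\Upsilon^\gamma_G$ when $\beta$ is replaced by $\gamma$.

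**Lemma 1.** *(a) If $G_1,\dots,G_m$ are edge-disjoint subgraphs of $G$, then $\chi_G(\omega)\le\prod_i\chi_{G_i}(\omega)\le1$. Hence $\Upsilon_G(\omega)\ge\sum_i\Upsilon_{G_i}(\omega)\ge0$.*

*(b) For $0<\gamma<\beta$ there is $r<1$ with the following property. Let $G$ have degrees at most four, and let $G_r$ be the subgraph induced by keeping vertices independently with probability $r$. Then $\mathbb E\,\Upsilon_{G_r}(\omega)\ge\Upsilon_G^\gamma(\omega)$ for every $\omega$.*

Part (a) is a form of known monotonicity (Regev and Stephens-Davidowitz, 2017; Aizenman et al., 2021). Part (b) follows the scheme of Dario and Garban (2025), which rests on an inequality of Wells and loses a fixed factor in $\beta$. Dario et al. (2026) treat diluted Villain models, and Pei (2026) proves stability of XY correlations under weak dilution. We need stiffness with $\gamma/\beta$ close to one, and give a direct proof.

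Let $G(Q)$ be the graph on $X_Q$ with edges $x\sim y$. For a form on it, put
$$
S(\omega)=\sum_{xy}\omega_{xy}\psi(\Delta_{xy}(\theta_0)).
$$

**Lemma 2.** *Let $X$ be any stationary Gibbs process for (3.1) and let $Q$ be a square. Let $\omega$ be a bounded form on $G(Q)$, determined by the locations in $Q$ and by randomness independent of $X$. Then*
$$
\mathbb E\,S(\omega)^2\le\mathbb E\big[\beta\|\omega\|^2-\Upsilon_{G(Q)}(\omega)\big]\le\beta\,\mathbb E\|\omega\|^2 .
$$

## 4 Exact PPL-weights and maximum likelihood

Theorem 1 uses estimated weights. With exact weights, PPL recovers the full information in general. In this section $\mathcal S$ is any space with a finite non-atomic reference measure, and $f_\theta$ is a density with respect to the unit-rate Poisson process. The exact weight, computed under the candidate parameter, gives
$$
\xi_{\theta,p}(x;\mathbf y)=p\,\mathbb E_\theta[\lambda_\theta(x|X)\mid X^T=\mathbf y].
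$$

**Theorem 2.** *Suppose that $f_\theta(\mathbf x\cup\{x\})\le Cf_\theta(\mathbf x)$ and that the support of $f_\theta$ does not depend on $\theta$. Suppose that on this support $\log f_\theta(\mathbf x)$ has a continuous $\theta$-derivative bounded by $C(1+\#\mathbf x)$. Let $h_{\theta,p}=\partial_\theta\log\xi_{\theta,p}$ where $\xi_{\theta,p}>0$, and zero elsewhere. Then, for every $\mathbf x$ in the support,*
$$
\partial_\theta\log f_\theta(\mathbf x)=\int_0^1\mathbb E_p\Big[\mathcal I^{h_{\theta,p}}_{\xi_{\theta,p}}(\mathcal S;\mathbf x^V,\mathbf x^T)\Big]\frac{dp}p,
$$
*where $\mathbb E_p$ averages over the $p$-thinning of $\mathbf x$.*

The proof is in Appendix A.3. This is a point process counterpart of the chain-rule identities of Uria et al. (2014) and Fong and Holmes (2020). It applies to the laws of $X^\theta_{W_n}$ above, where exact-weight PPL therefore has Godambe information $I_n$.

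## 5 Discussion

Optimising the test function cannot make Takacs-Fiksel estimation efficient in general, even for repulsive pairwise interactions of finite range. PPL can be better by an arbitrarily large factor. In our construction $p$ is close to one, the opposite end from the leave-one-out limit. The training set is then sparse, and the integral in (2.1) no longer cancels the informative part of the sum.

The result has limits. The model was designed to show the effect, and our constants are far from practical values. Theorem 2 is an identity and does not make exact weights cheap to compute. We also prove nothing about the four unmarked models simulated by Jansson and Cronie (2024). Positional rigidity might play the role of stiffness in a dense hard-core process, and whether the same loss occurs there is an open question.

## References

Aizenman, M., Harel, M., Peled, R. and Shapiro, J. (2021). Depinning in integer-restricted Gaussian fields and BKT phases of two-component spin models. arXiv:2110.09498.

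Coeurjolly, J.-F., Dereudre, D., Drouilhet, R. and Lavancier, F. (2012). Takacs-Fiksel method for stationary marked Gibbs point processes. *Scand. J. Statist.* 39.

Coeurjolly, J.-F., Guan, Y., Khanmohammadi, M. and Waagepetersen, R. (2016). Towards optimal Takacs-Fiksel estimation. *Spatial Statistics* 18.

Cronie, O., Moradi, M. and Biscio, C. A. N. (2024). A cross-validation-based statistical theory for point processes. *Biometrika* 111.

Dario, P. and Garban, C. (2025). Phase transitions for the XY model in non-uniformly elliptic and Poisson-Voronoi environments. arXiv:2311.16546.

Dario, P., van Engelenburg, D. and Garban, C. (2026). The impact of disorder and non-convex interactions on delocalisation of height functions. arXiv:2604.24743.

Dereudre, D. (2019). Introduction to the theory of Gibbs point processes. In *Stochastic Geometry*, Lecture Notes in Math. 2237.

Fisher, M. E., Barber, M. N. and Jasnow, D. (1973). Helicity modulus, superfluidity, and scaling in isotropic systems. *Phys. Rev. A* 8.

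Fong, E. and Holmes, C. C. (2020). On the marginal likelihood and cross-validation. *Biometrika* 107.

Fröhlich, J. and Spencer, T. (1981). The Kosterlitz-Thouless transition in two-dimensional abelian spin systems and the Coulomb gas. *Comm. Math. Phys.* 81.

Ginibre, J. (1970). General formulation of Griffiths' inequalities. *Comm. Math. Phys.* 16.

Jansson, J. and Cronie, O. (2024). Comparison of Point Process Learning and its special case Takacs-Fiksel estimation. arXiv:2405.19523.

Koehler, F., Heckett, A. and Risteski, A. (2023). Statistical efficiency of score matching: the view from isoperimetry. *ICLR*.

Messager, A., Miracle-Solé, S. and Pfister, C. (1978). Correlation inequalities and uniqueness of the equilibrium state for the plane rotator ferromagnetic model. *Comm. Math. Phys.* 58.

Pei, Y. R. (2026). Correlation comparisons and critical curves for disordered XY models. arXiv:2609.14201.

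Regev, O. and Stephens-Davidowitz, N. (2017). An inequality for Gaussians on lattices. *SIAM J. Discrete Math.* 31.

Uria, B., Murray, I. and Larochelle, H. (2014). A deep and tractable density estimator. *ICML*.

Wirth, M. (2019). Maximum of the integer-valued Gaussian free field. arXiv:1907.08868.

## A Proofs

### A.1 Proof of Theorem 1

We use the theorem of Fröhlich and Spencer (1981) for zero boundary conditions, in the form given by Wirth (2019, Proposition 8).

> For each $\eta>0$ there is $\gamma_0$ such that the following holds for $\gamma\ge\gamma_0$. Let $\Lambda\subset\mathbb Z^2$ be a square of side $N$. Let $m:\Lambda\to\mathbb Z$ vanish on the boundary and have probabilities proportional to $\exp(-\|\nabla m\|^2/(2\gamma))$. Let $\sigma:\Lambda\to\mathbb R$ be supported in the interior of a sub-square at distance at least $N/8$ from the boundary. Then
> $$\mathbb E\,e^{\langle\nabla m,\nabla\sigma\rangle}\ge\exp\Big(\frac{\gamma\|\nabla\sigma\|^2}{2(1+\eta)}\Big).$$

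Let $H$ be the square grid whose bounded faces are the interior sites of $\Lambda$. Let $\operatorname{curl}\sigma$ assign to an oriented edge the value of $\sigma$ on its left minus the value on its right. Expand $g_\gamma$ in its Fourier series and integrate out the angles. This shows that $\chi_H$, at parameter $\gamma$, is the characteristic function of a divergence-free integer form $j$ with weight $e^{-\|j\|^2/(2\gamma)}$. These forms are exactly the $\operatorname{curl}m$. Replacing $\sigma$ by $t\sigma$ and letting $t\to0$ gives
$$
\Upsilon_H^\gamma(\operatorname{curl}\sigma)=\mathbb E\langle\nabla m,\nabla\sigma\rangle^2\ge\frac{\gamma}{1+\eta}\|\operatorname{curl}\sigma\|^2 . \tag{A.1}
$$

The second series for $g_\beta$ gives $\psi'(t)=\beta-4\pi^2\beta^2\operatorname{Var}(K_t)$, where $\mathbb P(K_t=j)\propto e^{-\beta(t+2\pi j)^2/2}$. Hence
$$
\psi'\le\beta,\qquad \frac{g_\beta(t)}{g_\beta(0)}\ge e^{-\beta t^2/2},\qquad\lim_{\beta\to\infty}\inf_{|t|\le2}\frac{\psi'(t)}\beta=1. \tag{A.2}
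$$

#### Choice of the parameters

Fix $\alpha>0$, small in terms of $\varepsilon$. Choose $f,\Phi_1,\Phi_2\in C_c^\infty(\mathbb R^2)$ such that, with $F_i=(\partial_2\Phi_i,-\partial_1\Phi_i)$,
$$
f(u)=u_1\text{ on }W_1,\quad\int|\nabla f|^2\le2\pi+\alpha,\qquad F_1=e_1\text{ on }W_2,\qquad\int|e_1\mathbf 1_{W_1}-F_2|^2\le\frac\pi2+\alpha .
$$
For $\Phi_1$, multiply $u_2$ by a cutoff. For $f$ and $\Phi_2$, the functions $u_1/\max(1,|u|^2)$ and $u_2/(2\max(1,|u|^2))$ give exactly $2\pi$ and $\pi/2$; dilate them slightly, smooth and truncate. Let all three supports lie in $W_{R_0-1}$.

Below, $C$ and the constants in $O(\eta)$ depend only on these three functions. The constant $c>0$ and those in $O(n)$ and $O(1/n)$ may depend on all the parameters, and $n$ is large.

Fix $\eta>0$, small in terms of $\varepsilon$ and $C$. Divide the plane into square cells of side $\eta$ with centres in $\eta\mathbb Z^2$. We make four choices, in order.

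1. Choose $\beta$ so large that (A.1) holds with $\gamma=(1-\eta)\beta$, that $\psi'\ge(1-\eta)\beta$ on $[-2,2]$, and that $g_\beta(t)/g_\beta(0)\le e^{-1}$ for $1\le|t|\le\pi$. Put $L=\max(1,\sup|\psi'|/\beta)$. Take $r$ from Lemma 1(b). By Lemma 1(a) we may assume $r\ge1-\eta$.

2. Let $M$ be the largest number of points at mutual distances greater than $\delta$ in an open square of side $\eta-2\delta$, and put $\rho=M/\eta^2$. As $\delta\to0$, $M$ is of order $(\eta/\delta)^2$, while a cell holds at most $M+C\eta/\delta$ points. Choose $\delta$ so small that a cell holds at most $(1+\eta)M$ points and $1\le\log(\beta\rho)\le\eta^2\rho/L$. All degrees are then bounded by some $d\le C\rho$.

3. Call a cell *good* if it contains at least $M$ points. Given the configuration outside the cell, and for $z\ge1$, configurations with fewer than $M$ points have total Gibbs weight at most a constant times $z^{M-1}$. Those with $M$ points in the concentric square of side $\eta-2\delta$ have weight at least a positive constant times $z^M$. Neither constant depends on $z$, $\theta_0$ or the exterior. Choose $z$ so that the cell is good with conditional probability at least $r$. The good cells then dominate Bernoulli site percolation with parameter $r$.

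4. Choose $q=1-p$ small, and then $k$ large, so that $(qd)^2+1/(2qk)\le(\eta/L)^2$.

Finally, put
$$
B=\pi\beta\rho^2/8,\qquad J=2\pi B .
$$

#### Counting edges

A *slot* is an unordered pair $\{(a,i),(a',i')\}$, where $a,a'$ are cell centres with $0<|a-a'|\le1-2\eta$ and $1\le i,i'\le M$. It is *filled* if both cells are good. We then identify it with the edge joining the $i$th point of the first cell to the $i'$th point of the second, with points in lexicographic order of location.

Let $D_n$ count the unfilled slots and the edges that are not slots, within $W_{R_0n}$. A bad cell contributes at most $CM^2/\eta^2=C\rho^2\eta^2$ to $D_n$. Between good cells, an edge can fail to be a slot in three ways: it uses a point beyond the $M$th, it lies within one cell, or its cell centres are at a distance in $(1-2\eta,1+2\eta]$. There are at most $C\eta\rho^2n^2$ such edges. The number of relevant bad cells is dominated by a binomial variable with $Cn^2/\eta^2$ trials and success probability $\eta$. Hence
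$$
\mathbb E D_n\le C\eta\rho^2n^2,\qquad\mathbb P(D_n>C\eta\rho^2n^2)\le e^{-cn^2}. \tag{A.3}
$$

For a vector field $F$, define
$$
\omega^F_{xy}=F\Big(\frac{u_x+u_y}{2n}\Big)\cdot(u_x-u_y).
$$
Let $F$ be one of $\nabla f$, $F_1$, $F_2$, $e_1\mathbf 1_{W_1}$ and $e_1\mathbf 1_{W_1}-F_2$. On a filled slot, replacing the locations by the cell centres changes $\omega^F$ by $O(\eta)$, except on $O(n)$ slots near $\partial W_n$. The sum of squares over all slots, evaluated at the centres, is a Riemann sum. Since $\int_{|w|\le1}(F\cdot w)^2dw=\pi|F|^2/4$, it equals $(\pi/8)\rho^2n^2(\int|F|^2+O(\eta))$. Therefore
$$
\Big|\beta\|\omega^F\|^2-Bn^2\int|F|^2\Big|\le C\eta Bn^2+C\beta D_n . \tag{A.4}
$$
Let $\omega^0$ equal $\ell$ on the edges of $G(W_n)$ and zero elsewhere. It differs from $\omega^{e_1\mathbf 1_{W_1}}$ on $O(n)$ edges, so it may replace that form in (A.4).

#### Divergence-free fields

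We claim that
$$
\mathbb E\,S(\omega^{F})^2\le C\eta Bn^2\qquad\text{for }F=F_1,F_2. \tag{A.5}
$$
Let $\Phi$ be the corresponding $\Phi_i$, and write $w^\perp=(-w_2,w_1)$.

We first partition the slots into finitely many square lattices. Take $w\in\eta\mathbb Z^2$ with $0<|w|\le1-2\eta$, up to rotation by right angles. Take a coset of $\mathbb Zw+\mathbb Zw^\perp$ in $\eta\mathbb Z^2$, and fix a chessboard colouring of it. For each pair $(i,i')$, label its black sites $i$ and its white sites $i'$. Every slot is an edge of exactly one of these labelled lattices.

On a slot with $w=a-a'$ and midpoint $v$, set
$$
\bar\omega_{aa'}=n\Phi\Big(\frac{v+w^\perp/2}n\Big)-n\Phi\Big(\frac{v-w^\perp/2}n\Big)=F(v/n)\cdot w+O(1/n).
$$
On each lattice this is the curl of a finitely supported function on the faces. Choose in each lattice a square piece $H$ large enough for (A.1) to apply, and let $H^*$ be its subgraph induced by the good cells. Stochastic domination, Lemma 1 and (A.1) give
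$$
\mathbb E\,\Upsilon_{H^*}(\bar\omega)\ge\mathbb E\,\Upsilon_{H_r}(\bar\omega)\ge\Upsilon^\gamma_H(\bar\omega)\ge(1-2\eta)\beta\sum_{e\in H}\bar\omega_e^2 .
$$
Let $Q$ be a square containing the cells of all these pieces. Regard $\bar\omega$ as a form on $G(Q)$, equal to zero off the filled slots. The graphs $H^*$ are edge-disjoint subgraphs of $G(Q)$, so Lemmas 1(a) and 2 yield
$$
\mathbb E\,S(\bar\omega)^2\le2\eta\beta\sum_{\text{slots}}\bar\omega_e^2\le C\eta Bn^2 .
$$
Moreover, $\|\omega^F-\bar\omega\|^2\le C\eta^2\rho^2n^2+CD_n$. By Lemma 2 and (A.3), $\mathbb E\,S(\omega^F-\bar\omega)^2\le C\eta Bn^2$. This proves (A.5).

#### Proof of (ii)

Let $Y=S_n^*-\mathbb E[S_n^*\mid X_{W_n^c}]$, which is a bounded function of $X$. If $u_x\in W_n$ and $\lambda_{\theta_0}(x|X)>0$, then
$$
Y(X\cup\{x\})-Y(X)=\partial_\theta\log\lambda_{\theta_0}(x|X).
$$
The GNZ formula gives
$$
\mathbb E[Y\,\mathcal I_n(h)]=\mathbb E\int_{W_n\times\mathbb T}h(x;X)\{Y(X\cup\{x\})-Y(X)\}\lambda_{\theta_0}(x|X)\,dx=s_n(h).
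$$
By the Cauchy–Schwarz inequality, $s_n(h)^2\le I_n^{\rm c}\,\mathbb E\,\mathcal I_n(h)^2$.

Since $F_1=e_1$ on $W_2$, the difference $S(\omega^{F_1})-S_n^*$ is a function of $X_{W_n^c}$. Hence, by (A.5),
$$
I_n^{\rm c}=\mathbb E\operatorname{Var}(S(\omega^{F_1})\mid X_{W_n^c})\le C\eta Bn^2\le\varepsilon Jn^2 .
$$

#### Proof of (iii)

With the test function (3.2), the integral in (2.1) vanishes. Indeed, $\widehat V_\theta$ does not depend on the mark, so at each location the integral over the mark is a multiple of $\int_{\mathbb T}g_\beta'=0$. In particular, a split with an empty part has zero error, and discarding such splits changes nothing.

For an edge $e$ of $G(W_n)$, let $2qkA_e$ count the splits in which one endpoint is a validation point and the other is its only training neighbour. Then $\widehat\theta_n^{\rm PPL}$ minimises $|U(\theta)|$, where
$$
U(\theta)=\sum_{e\in G(W_n)}A_e\ell_e\psi(\Delta_e(\theta)).
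$$
Let $U^0$ be the same sum with every $A_e=1$. Given $X$, the count $2qkA_{xy}$ is binomial with parameters $k$ and $q(p^{\deg x}+p^{\deg y})$. So the fourth choice above gives
$$
\mathbb E[(A_e-1)^2\mid X]\le(\eta/L)^2. \tag{A.6}
$$

We have $U^0(\theta_0)=S(\omega^0-\omega^{F_2})+S(\omega^{F_2})$ and $U(\theta_0)-U^0(\theta_0)=S((A-1)\omega^0)$. Lemma 2, (A.3)–(A.6) and the triangle inequality in $L^2$ give
$$
\mathbb E\,U(\theta_0)^2,\ \mathbb E\,U^0(\theta_0)^2\le\big(\tfrac\pi2+\alpha+C\sqrt\eta\big)Bn^2. \tag{A.7}
$$

It remains to bound the slopes. Let $T_n$ count the edges of $G(W_n)$ for which $\Delta_e(\theta_0)$ is at distance more than one from $2\pi\mathbb Z$. On every other edge, $\psi'(\Delta_e(\theta))\ge(1-\eta)\beta$ for all $\theta\in\Theta$. Thus
$$
-U'(\theta)\ge(1-\eta)\beta\|\omega^0\|^2-2L\beta T_n-L\beta\sum_e|A_e-1|, \tag{A.8}
$$
and the same holds for $U^0$ without the last term.

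To bound $T_n$, condition on all locations and on the marks outside $W_n$. Only $O(n)$ edges leave $W_n$. So the law of the $N\le C\rho n^2$ inner marks has density at most $e^{O(n)}$ with respect to the law
$$
\tilde Z^{-1}\prod_{e\in G(W_n)}\frac{g_\beta(\Delta_e(\theta_0))}{g_\beta(0)}\,d\phi .
$$
The product is at most $e^{-T_n}$, so under this law $e^{T_n}$ has mean at most $1/\tilde Z$. Restricting every $\phi_x-\theta_0u_x\cdot e_1$ to one arc of length $(\beta\rho)^{-1/2}$ and using (A.2), we get $\tilde Z\ge e^{-CN\log(\beta\rho)}$. Therefore
$$
\log\mathbb E\,e^{T_n}\le O(n)+C\eta^2\rho^2n^2/L,
$$
and $T_n\le\eta\rho^2n^2/L$ outside an event of probability $e^{-cn^2}$.

Given $X$, the sum $\sum_e|A_e-1|$ has mean at most $C\eta\rho^2n^2/L$ by (A.6). Changing the $k$ assignments of one point changes the sum by an amount bounded independently of $n$. By McDiarmid's inequality, the sum is at most $C\eta\rho^2n^2/L$, with a larger $C$, outside an event of probability $e^{-cn^2}$.

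Insert these bounds, (A.3) and (A.4) in (A.8). With probability at least $1-e^{-cn^2}$,
$$
-U'(\theta),\ -(U^0)'(\theta)\ge(\pi-C\eta)Bn^2\qquad\text{for all }\theta\in\Theta. \tag{A.9}
$$
On this event $U$ is monotone, and $|U|$ decreases from $\theta_0$ to its minimiser without a change of sign. So $|\widehat\theta_n^{\rm PPL}-\theta_0|\le|U(\theta_0)|/((\pi-C\eta)Bn^2)$. By (A.7),
$$
\mathbb E(\widehat\theta_n^{\rm PPL}-\theta_0)^2\le\frac{\pi/2+\alpha+C\sqrt\eta}{(\pi-C\eta)^2Bn^2}+e^{-cn^2}\le\frac{1+\varepsilon}{Jn^2}.
$$

#### Proof of (i)

Let $\omega_{xy}=nf(u_x/n)-nf(u_y/n)=\omega^{\nabla f}_{xy}+O(1/n)$. Add $t\,nf(u_x/n)$ to every mark. The resulting process agrees with $X^{\theta_0+t}$ on $W_n$, and its density with respect to the law of $X$ is
$$
\prod_e\frac{g_\beta(\Delta_e(\theta_0)-t\omega_e)}{g_\beta(\Delta_e(\theta_0))}.
$$
Hence the score of $X_{W_n}$ is $\dot l=\mathbb E[S(\omega)\mid X_{W_n}]$. Lemma 2, (A.3) and (A.4) give $I_n\le(2\pi+\alpha+C\eta)Bn^2$.

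For the lower bound, the value of $U^0(\theta)$ computed from $X^\theta$ does not depend on $\theta$. Differentiate its mean, and use (A.9) together with the deterministic bound $(U^0)'=O(n^2)$. This gives
$$
\mathbb E[\dot l\,U^0(\theta_0)]=-\mathbb E\,(U^0)'(\theta_0)\ge(\pi-C\eta)Bn^2 .
$$
By the Cauchy–Schwarz inequality and (A.7),
$$
I_n\ge\frac{(\pi-C\eta)^2}{\pi/2+\alpha+C\sqrt\eta}\,Bn^2 .
$$
For small $\alpha$ and $\eta$, these two bounds give (i). ∎

### A.2 Proofs of the corollaries

*Proof of Corollary 1.* Let $U_n(\theta)$ be the estimating function. Its sensitivity $s_n$ is a non-zero multiple of $|W_{n-R}|$, and part (ii) gives $s_n^2\le\varepsilon Jn^2\,\mathbb E\,U_n(\theta_0)^2$.

The ergodic theorem gives $U_n'(\theta_0)/s_n\to-1$ in probability, and $U_n''=O(n^2)$ uniformly. So for each $a>0$ there is $\zeta>0$ such that, with probability tending to one, $|U_n'(\theta)|\le(1+a)|s_n|$ whenever $|\theta-\theta_0|\le\zeta$. With probability tending to one, therefore,
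$$
|\widehat\theta_n^{\rm TF}-\theta_0|\ge\min\Big\{\zeta,\frac{|U_n(\theta_0)|}{(1+a)|s_n|}\Big\}.
$$

Split $U_n(\theta_0)$ into the contributions of unit squares. Each is bounded, depends only on points within distance $R$ of its square, and has mean zero given the configuration outside its square. A product of four contributions thus has mean zero unless each square is close to another of the four. Hence $\mathbb E\,U_n(\theta_0)^4=O(n^4)$, and $U_n(\theta_0)^2/n^2$ is uniformly integrable. It follows that
$$
n^2\,\mathbb E(\widehat\theta_n^{\rm TF}-\theta_0)^2\ge\frac{n^2\,\mathbb E\,U_n(\theta_0)^2}{(1+a)^2s_n^2}-o(1)\ge\frac1{(1+a)^2\varepsilon J}-o(1).
$$
Let $a\to0$ and apply (iii). ∎

*Proof of Corollary 2.* The interaction has range one, so the law of $X^\theta_{W_{n-1}}$ given the annulus is its law given the whole exterior of $W_{n-1}$. By the chain rule for Fisher information, the annulus carries $I_n-I_{n-1}^{\rm c}$. Apply (i) and (ii). ∎

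*Proof of Corollary 3.* The normalising constant of the finite process does not depend on $\theta$, so its score is $U^0(\theta_0)$. Given the locations, differentiating $\chi_{G(W_n)}(t\omega)$ twice gives
$$
\mathbb E\,S(\omega)^2=\sum_e\omega_e^2\,\mathbb E\,\psi'(\Delta_e(\theta_0))-\Upsilon_{G(W_n)}(\omega)\le\beta\|\omega\|^2 .
$$
The edge counts inside $W_n$ are unchanged up to $O(n)$. So (A.9) still holds, and (A.7) holds with $\pi$ in place of $\pi/2+\alpha$. The arguments above give (i) and (iii) with $\pi B=J/2$.

Now view the finite process from a uniform location in $W_n$. By local stability, every subsequence has a further subsequence along which the means of bounded local functions converge to those of a stationary Gibbs process $X$ (the standard construction; see Dereudre, 2019, Section 2). Contributions of distant squares to $\mathcal I_n(h)$ are uncorrelated. Thus, up to $o(1)$, both $s_n(h)/|W_n|$ and $\mathbb E\,\mathcal I_n(h)^2/|W_n|$ are spatial averages of means of bounded local functions. They converge to the corresponding limits for $X$, to which (ii) applies. ∎

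### A.3 Proof of Theorem 2

Suppress $\theta$ and define
$$
j_p(\mathbf y)=e^{-|\mathcal S|}\sum_{m\ge0}\frac{p^m}{m!}\int_{\mathcal S^m}f(\mathbf y\cup\{w_1,\dots,w_m\})\,dw .
$$
Given $X^T=\mathbf y$, the validation set has Janossy density $p^{\#\mathbf w}e^{-|\mathcal S|}f(\mathbf y\cup\mathbf w)/j_p(\mathbf y)$. Hence
$$
\xi_p(x;\mathbf y)=p\,\frac{j_p(\mathbf y\cup\{x\})}{j_p(\mathbf y)},\qquad\partial_p\log j_p(\mathbf y)=\frac1p\int_{\mathcal S}\xi_p(x;\mathbf y)\,dx .
$$
For any function $F$ on the subsets of $\mathbf x$,
$$
\frac d{dp}\mathbb E_pF(\mathbf x^T)=-\frac1p\,\mathbb E_p\sum_{x\in\mathbf x^V}\{F(\mathbf x^T\cup\{x\})-F(\mathbf x^T)\}.
$$
The function $p\mapsto\mathbb E_p\log j_p(\mathbf x^T)$ equals $\log f(\mathbf x)-|\mathcal S|$ at $p=0$, and $\log j_1(\emptyset)=0$ at $p=1$. Integrating its derivative gives
$$
\log f(\mathbf x)-|\mathcal S|=\int_0^1\mathbb E_p\Big[\sum_{x\in\mathbf x^V}\log\frac{\xi_p(x;\mathbf x^T)}p-\int_{\mathcal S}\xi_p(x;\mathbf x^T)\,dx\Big]\frac{dp}p .
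$$
The assumptions give $\xi_p\le Cp$ and $|\partial_\theta\log j_p(\mathbf y)|\le C'(1+\#\mathbf y)$, uniformly in $p$ and $\theta$. We may therefore differentiate in $\theta$ under the integral, which proves the theorem. ∎

### A.4 Proofs of the lemmas

*Proof of Lemma 1.* Define $Z_w$ and $\chi_w$ as before, with an even, positive, smooth weight $w_e$ on each edge in place of $g_\beta$. We first show that
$$
\chi_w(\omega)\le\chi_{w'}(\omega)\quad\text{if every kernel }K_e(s,t)=w_e(s-t)w_e'(s+t)\text{ is positive semidefinite.} \tag{A.10}
$$
Here $w'$ is a second family of weights. The argument is the duplication method of Ginibre (1970), with the shift used by Messager et al. (1978).

Since $K_e(-s,-t)=K_e(s,t)$, both kernels $K_e^\pm(s,t)=\frac12\{K_e(s,t)\pm K_e(s,-t)\}$ are positive semidefinite. The substitution $(\phi,\phi')=(a-b,a+b)$ is a surjective homomorphism of a torus, so it preserves Haar measure. With $s_e=a_x-a_y-\omega_{xy}/2$ and $t_e=b_x-b_y-\omega_{xy}/2$, it gives
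$$
Z_w(0)Z_{w'}(\omega)-Z_{w'}(0)Z_w(\omega)=\iint\Big\{\prod_e(K_e^++K_e^-)(s_e,t_e)-\prod_e(K_e^+-K_e^-)(s_e,t_e)\Big\}\,da\,db .
$$
After expansion, the integrand is a sum of products of positive semidefinite kernels in $(a,b)$. Its integral is non-negative, which proves (A.10).

Next let $\tau=1/\gamma-1/\beta>0$ and $\kappa\ge0$. Multiplying the Fourier series gives
$$
\{g_\beta(s-t)+\kappa\}\,g_\gamma(s+t)=\sum_{j,l\in\mathbb Z}e^{-(j^2+l^2)/(4\beta)}(T_{jl}+\kappa R_{jl})\,e^{ijs-ilt}.
$$
Here $T_{jl}=e^{-\tau m^2/2}$ if $j-l=2m$ is even, $T_{jl}=0$ otherwise, and $R_{jl}=\mathbf 1\{l=-j\}e^{-\tau j^2/2}$. The Toeplitz matrix $T$ has the strictly positive symbol $g_{1/\tau}(2\,\cdot)$, and $\|R\|\le1$. So the pair $(g_\beta+\kappa,g_\gamma)$ satisfies the condition in (A.10) whenever $0\le\kappa\le\min g_{1/\tau}$. Taking $\kappa=0$ and $\gamma\uparrow\beta$, so does $(g_\beta,g_\beta)$. So does $(g_K,1)$ for any $K>0$, because $g_K$ has positive Fourier coefficients.

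(a) Take disjoint copies of $G_1,\dots,G_m$, and one further copy of the vertex set carrying the remaining edges. Join each vertex of each $G_i$ to its counterpart in the further copy by a new edge, on which $\omega=0$. Let $w$ be $g_\beta$ on the original edges and $g_K$ on the new ones. Let $w'$ be $g_\beta$ on the edges of the $G_i$ and $1$ elsewhere. By (A.10), $\chi_w\le\chi_{w'}=\prod_i\chi_{G_i}$. As $K\to\infty$, $g_K$ is an approximate identity, so $\chi_w\to\chi_G$. The case $m=0$ gives $\chi_G\le1$. Comparing second derivatives at zero gives the statement for $\Upsilon$.

(b) Take $\kappa=\min g_{1/\tau}>0$. Expanding the product of the weights $g_\beta+\kappa$ gives $\chi_{g_\beta+\kappa}=\mathbb E_\nu\,\chi_H$. Here $\nu$ is the law on spanning subgraphs $H$ with
$$
\nu(H)\propto\kappa^{\#\{\text{edges not in }H\}}Z_H(0).
$$
By (A.10), $\mathbb E_\nu\Upsilon_H(\omega)\ge\Upsilon^\gamma_G(\omega)$.

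Adding an edge multiplies $Z_H(0)$ by at most $g_\beta(0)$. So, given all other edges, an edge is present with probability at most $r_0=g_\beta(0)/(g_\beta(0)+\kappa)<1$. Thus $\nu$ is dominated by Bernoulli bond percolation with parameter $r_0$.

Realise this percolation by opening half-edges independently with probability $\sqrt{r_0}$ and keeping the edges with two open halves. The vertices with at least one open half-edge form an independent site percolation, with probabilities at most $r=1-(1-\sqrt{r_0})^4<1$. They include the endpoints of every kept edge. Hence $G_r$ dominates $\nu$, and the monotonicity in (a) finishes the proof. ∎

*Proof of Lemma 2.* By conditioning, we may assume that $\omega$ depends on the locations only. Abbreviate $\Delta_e=\Delta_e(\theta_0)$. Tile a square $Q^N$ by $N^2$ translates $Q_j$ of $Q$, and let $\omega_j$ be the form given by the same rule in $Q_j$. Put
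$$
\Gamma_j(t)=\prod_{e\in G(Q_j)}\frac{g_\beta(\Delta_e-t\omega_{j,e})}{g_\beta(\Delta_e)},\qquad\bar\Gamma_j(t)=\frac{\Gamma_j(t)+\Gamma_j(-t)}2 .
$$

Given the locations, let $\mathsf P$ be the law of the marks in $Q^N$ with density proportional to $\prod_{e\in G(Q^N)}g_\beta(\Delta_e)$. Shifting each mark by $\theta_0u_x\cdot e_1$ removes $\theta_0$ from this density. So, for any signs $\sigma_j$, Lemma 1(a) gives
$$
\mathsf E\prod_j\Gamma_j(\sigma_jt)=\chi_{G(Q^N)}\Big(t\sum_j\sigma_j\omega_j\Big)\le\prod_j\chi_{G(Q_j)}(t\omega_j).
$$
Averaging over the signs gives the same bound for $\mathsf E\prod_j\bar\Gamma_j(t)$.

By the hard core, only $O(N)$ edges leave $Q^N$. The true law of the marks in $Q^N$, given all locations and the exterior marks, therefore has density at most $e^{O(N)}$ with respect to $\mathsf P$. Hence
$$
\mathbb E\prod_j\frac{\bar\Gamma_j(t)}{\chi_{G(Q_j)}(t\omega_j)}\le e^{O(N)} .
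$$
By Jensen's inequality and stationarity, $N^2\,\mathbb E\log\{\bar\Gamma(t)/\chi_{G(Q)}(t\omega)\}\le O(N)$, where $\bar\Gamma$ corresponds to $Q$. Letting $N\to\infty$ gives
$$
\mathbb E\log\bar\Gamma(t)\le\mathbb E\log\chi_{G(Q)}(t\omega)\qquad\text{for all }t .
$$

Both $\omega$ and the number of points in $Q$ are bounded. So, uniformly as $t\to0$,
$$
\log\bar\Gamma(t)=\frac{t^2}2\Big\{S(\omega)^2-\sum_e\omega_e^2\psi'(\Delta_e)\Big\}+O(|t|^3),\qquad\log\chi_{G(Q)}(t\omega)=-\frac{t^2}2\Upsilon_{G(Q)}(\omega)+O(|t|^3).
$$
Compare the coefficients of $t^2$, and use $\psi'\le\beta$ and $\Upsilon_{G(Q)}\ge0$. ∎
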